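# Hamilton Cycles in Neighbor Systems, Jump Systems, and Finite Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neighbor system, in the sense of Hartvigsen (2010), is a set of integral vectors whose exchange property generalizes those of matroids and jump systems. Shioura (2012) identified its elementary moves, the moves to proper neighbors. We ask whether the whole system can be toured by these moves. We prove that a finite neighbor system has a Hamilton cycle of such moves if and only if it is neither collinear nor a direct product of collinear sets with an odd number of points. The same classification holds for every finite subset of $\mathbb{R}^n$, if two points are called adjacent when they are the only optimal solutions of some box-constrained linear optimization problem over the set. This extends the Hamiltonicity of 0/1-polytopes. With the same exceptions, it gives cyclic Gray codes for finite jump systems and for the integer points of integral base polytopes and totally unimodular polytopes. Finally, we generate a Hamilton path of a finite $N_k$-neighbor system, given $k$ and a membership oracle, with $\mathrm{O}(n^2k)$ time between consecutive vectors.

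## 1 Introduction

Neighbor systems were introduced by Hartvigsen [3] as a common setting for greedy algorithms. Let $E=\{1,\dots,n\}$ and $\mathcal F\subseteq\mathbb Z^E$. A *direction* is a $\{0,\pm1\}$-vector with one or two nonzero components. A vector $y\in\mathcal F$ is a *neighbor* of $x\in\mathcal F$ if $y-x$ is a positive multiple of a direction and the open segment from $x$ to $y$ misses $\mathcal F$. A vector is *between* $x$ and $y$ if this is true of each of its components. We call $\mathcal F$ a *neighbor system* if it satisfies the following axiom:

> **(NS)** whenever $x,y\in\mathcal F$ and $x(e)\ne y(e)$, some neighbor $z$ of $x$ lies between $x$ and $y$ and has $z(e)\ne x(e)$.

It is an *$N_k$-neighbor system* if $z$ can always be chosen with $\|z-x\|_1\le k$. The $N_2$-neighbor systems are the jump systems of Bouchet and Cunningham [1].

Shioura [9] showed that only some of the neighbors are needed. Let $\chi_e$ be the $e$-th unit vector and $U=\{\pm\chi_e\mid e\in E\}$. A neighbor $y$ of $x$ is *proper* if, for some $\alpha>0$, either

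(i) $y-x=\alpha p$ with $p\in U$, or

(ii) $y-x=\alpha(p+q)$ with $p,q\in U$, $q\neq\pm p$, and $x+\alpha'p\notin\mathcal F$ for $0<\alpha'\le\alpha$.

Proper neighbors suffice in (NS), certify optimality in separable convex minimization, and are preserved by Shioura's reduction of neighbor systems to jump systems [9]. In particular, proper moves lead from any vector of a finite system to any other. We ask whether they can visit *every* vector exactly once and return to the start. Such a tour is a cyclic Gray code for $\mathcal F$ (see [7]). The answer is known in some special cases.

**Matroids and 0/1-Polytopes.** Holzmann and Harary [4] proved that the basis graph of a matroid with at least three bases is Hamiltonian. Naddef and Pulleyblank [8] proved that the graph of any 0/1-polytope is a hypercube or is Hamilton-connected. This covers delta-matroids. Efficient algorithms for Hamilton paths on 0/1-polytopes are given by Merino and Mütze [6] and by Fink et al. [2].

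**Bounded Compositions.** The set $\{x\in\mathbb Z^E\mid \mathbf 0\le x\le u,\ \sum_e x(e)=s\}$ is a jump system whose moves transfer one unit between two components. Ruskey and Savage [10] gave a Gray code for it and conjectured that a cyclic one exists. A recent preprint [12] proves this for three or more parts, and also treats Hamilton paths with prescribed ends.

**Grids.** We call a finite set $\mathcal F\subseteq\mathbb R^E$ a *grid* if $\mathcal F=L_1\times\dots\times L_r$ for a partition $E_1,\dots,E_r$ of $E$ and collinear sets $L_i\subseteq\mathbb R^{E_i}$. It is an *odd grid* if $|\mathcal F|$ is odd. The moves in a grid form a Cartesian product of paths, so collinear sets and odd grids have no Hamilton cycle. Hamilton paths in products of two paths are characterized by Itai, Papadimitriou, and Szwarcfiter [5].

**Our Results.** We show that collinear sets and odd grids are the only finite neighbor systems without a Hamilton cycle of proper moves (Corollary 4.2). To our knowledge this is new even for integral base polytopes.

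Our starting point is the characterization of neighbor systems by their restrictions to boxes [9, Theorem 4.3]. We prove that two vectors are proper neighbors if and only if they are the only optimal solutions of some box-constrained linear optimization problem (Theorem 3.1). The latter condition defines a graph $G(\mathcal F)$ for an arbitrary finite set $\mathcal F\subseteq\mathbb R^E$. For a set of 0/1-vectors, it is the graph of the convex hull.

We then prove the classification for all of these graphs, with no exchange or integrality assumption (Theorem 4.1). It contains the existence of Hamilton cycles in 0/1-polytopes and for bounded compositions, and it applies to degree sequences and integer flows. The Hamilton-connectedness in [8] does not extend even to jump systems (Remark 4.5).

Finally, we give a simple rule that generates a Hamilton path of $G(\mathcal F)$. On an $N_k$-neighbor system with a membership oracle, it takes $\mathrm O(n^2k)$ time per move (Theorem 5.1).

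**Organization of This Paper.** Section 2 defines $G(\mathcal F)$, and Section 3 relates it to proper neighbors. Section 4 contains the classification and its proof. The generation algorithm is in Section 5.

## 2 Preliminaries

From now on, $\mathcal F\subseteq\mathbb R^E$ is finite and nonempty. Cycles have at least three vertices. A *box* is a product of $n$ closed intervals, which may be unbounded or single points. A *section* of $\mathcal F$ is a set of the form
$$\arg\max\{c\cdot z\mid z\in\mathcal F\cap I\},$$
where $I$ is a box meeting $\mathcal F$ and $c\in\mathbb R^E$ may be zero. The graph $G(\mathcal F)$ has vertex set $\mathcal F$, and its edges are the two-point sections. We write $x\sim y$ for adjacency. Reflecting a coordinate does not change the graph.

**Proposition 2.1.**
(i) *A section of a section of $\mathcal F$ is a section of $\mathcal F$.*
(ii) *The graph of a grid $L_1\times\dots\times L_r$ is the Cartesian product of paths with $|L_1|,\dots,|L_r|$ vertices.*

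*Proof.* (i) If the two sections are given by $(I,c)$ and $(I',c')$, use $(I\cap I',c+\varepsilon c')$ with a small $\varepsilon>0$.

(ii) The sections of a direct product are the products of sections. The sections of a collinear set are its sets of consecutive points. □

We use the standard facts that the product of a cycle and a path is Hamiltonian, and that so is a product of at least two nontrivial paths with an even number of vertices.

In a product of paths of odd order, number the vertices of each path $0,1,2,\dots$, and call a vertex of the product *even* or *odd* according to the sum of its numbers. The even vertices form the larger color class.

**Proposition 2.2.** *Let $H$ be a product of at least two paths, each of odd order at least three.*
(i) *Any two distinct even vertices are the ends of a Hamilton path of $H$.*
(ii) *For every even vertex $v$, the graph $H-v$ has a Hamilton cycle.*

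*Proof.* Replace the product of all factors but the first by a Hamilton path of that product. This gives a spanning subgraph with the same color classes, so we may assume that there are two factors. Then (i) is the case of two odd side lengths, both at least three, in the theorem of [5] on rectangular grid graphs.

For (ii), the vertex $v$ is the center or a corner of a $3\times3$ subgrid whose corners have both numbers even. The other eight vertices of this subgrid carry a cycle with an edge on each of its four sides. Enlarge the subgrid by two rows or two columns at a time. The boundary cycle of the new strip can be merged with the old cycle along an edge on that side. The result again has an edge on each side, so we can continue until we reach $H$. □

## 3 Proper Neighbors and Box-Constrained Optimization

**Theorem 3.1.** *Let $\mathcal F$ be a finite neighbor system and let $x,y\in\mathcal F$ be distinct. Then $x\sim y$ if and only if $y$ is a proper neighbor of $x$.*

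*Proof.* Let $I$ be the box of vectors between $x$ and $y$.

[Proof of "if" part] In case (i) of the definition, $\mathcal F\cap I=\{x,y\}$. In case (ii), let $z\in\mathcal F\cap I$ differ from $x$ in the coordinate of $p$. By (NS), there is a neighbor of $x$ between $x$ and $z$ of the form $x+\alpha'p$ or $x+\alpha'(p+q)$. The first form is excluded and the second must be $y$, so $z=y$. Hence every point of $\mathcal F\cap I$ other than $x,y$ is $x+\beta q$ with $\beta>0$. The section given by $I$ and $c=p-q$ is therefore $\{x,y\}$.

[Proof of "only if" part] We may assume $x\le y$. There is a vector $c$ with $c\cdot z<c\cdot x=c\cdot y$ for all other $z\in\mathcal F\cap I$. Among the coordinates in which $x$ and $y$ differ, let $i$ maximize $c(i)$ and let $j$ minimize $c(j)$.

Suppose that $y$ is not a neighbor of $x$. Then (NS) for $x,y,i$ gives a point $x+\alpha\chi_i$ or $x+\alpha(\chi_i+\chi_e)$ of $\mathcal F\cap I$ other than $x,y$. In both cases $c(i)+c(j)<0$. In the same way, (NS) for $y,x,j$ gives $c(i)+c(j)>0$, a contradiction.

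Thus $y$ is a neighbor of $x$. If it is not proper, then $y-x=\alpha(\chi_e+\chi_{e'})$, and $\mathcal F\cap I$ contains points $x+\alpha'\chi_e$ and $x+\alpha''\chi_{e'}$ with $\alpha',\alpha''>0$. Hence $c(e),c(e')<0$, which contradicts $c\cdot x=c\cdot y$. □

## 4 Hamilton Cycles

### 4.1 Results

**Theorem 4.1.** *For a nonempty finite set $\mathcal F\subseteq\mathbb R^E$, the graph $G(\mathcal F)$ has a Hamilton cycle if and only if $\mathcal F$ is neither collinear nor an odd grid.*

The proof is given in Section 4.2. Proper neighbors in an $N_k$-neighbor system are at $\ell_1$-distance at most $k$ [9, Proposition 2.3]. Hence Theorems 3.1 and 4.1 answer our question as follows.

**Corollary 4.2.** *A nonempty finite neighbor system has a Hamilton cycle of moves to proper neighbors if and only if it is neither collinear nor an odd grid. In an $N_k$-neighbor system, every move of such a cycle has $\ell_1$-length at most $k$.*

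**Example 4.3** (Jump systems)**.** The integer points of an integral base polytope form a jump system with constant component sum. Unless this set is collinear or an odd grid, it can thus be listed cyclically by moves $\chi_i-\chi_j$. In a grid of constant sum every factor has constant sum, so there is no exception when the polytope has dimension $n-1\ge2$. This includes the bounded compositions with $n\geq3$, all bounds positive, and $0<s<\sum_eu(e)$.

The degree vectors of the spanning subgraphs of a simple graph also form a jump system [1]. If the graph has at least two edges, they can always be listed cyclically with total change two in each step. Indeed, two edges $ij,il$ with a common end give a triangle $\mathbf 0,\chi_i+\chi_j,\chi_i+\chi_l$ of proper neighbors, so the system is not a grid. If no two edges meet, it is a noncollinear grid of even cardinality. □

**Corollary 4.4.** *Let $M$ be totally unimodular, let $b,\ell,u$ be integral, and suppose that $\mathcal F=\{x\in\mathbb Z^E\mid Mx=b,\ \ell\le x\le u\}$ is nonempty and is neither collinear nor an odd grid. Then $\mathcal F$ has a cyclic order in which consecutive vectors differ by a $\{0,\pm1\}$-vector of minimal nonempty support in $\ker M$.*

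*Proof.* Let $x\sim y$, and let $I$ be the box of vectors between them. The polytope $\{z\in I\mid Mz=b\}$ is integral [11, Chapter 19], so the segment $[x,y]$ is a face of it. The midpoint of the segment is in the relative interior of $I$, so the polytope equals the segment. Hence $y-x$ has minimal nonempty support in $\ker M$.

By total unimodularity, $y-x$ is a positive integer multiple of a $\{0,\pm1\}$-vector. The multiplier is one, since the open segment misses $\mathcal F$. Now apply Theorem 4.1. □

For integer flows in a network, each move in Corollary 4.4 sends one unit around a cycle.

**Remark 4.5.** For $n\ge2$, consider the jump system $\{0,1,2\}^E\setminus\{\mathbf 0\}$. Its edges are the unit steps and the pairs $\chi_i,\chi_j$, so its graph is not bipartite. The vectors of even sum are pairwise nonadjacent and make up exactly half of the system. Hence no Hamilton cycle contains the edge $\chi_1\chi_2$, and no Hamilton path joins $\chi_1$ to $\chi_2$. Thus the dichotomy of [8] fails for jump systems in every dimension $n\geq 2$. □

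### 4.2 Proof of Theorem 4.1

Grids are covered by Section 2. It remains to show that $G(\mathcal F)$ is Hamiltonian whenever $\mathcal F$ *is not a grid*, which we assume throughout this subsection. We use induction on $n$. For $n=1$, every set is a grid.

Let $\bar{\mathcal F}$ be the projection of $\mathcal F$ to the first $n-1$ coordinates. By induction, either $G(\bar{\mathcal F})$ is Hamiltonian, or $\bar{\mathcal F}$ is collinear, or $\bar{\mathcal F}$ is a noncollinear odd grid. We treat these three cases in Sections 4.2.2–4.2.4.

#### 4.2.1 Columns and Sweeps

The *height* of $x$ is $x(n)$. For $v\in\bar{\mathcal F}$, the *column* $A_v$ is the set of points of $\mathcal F$ that project to $v$. Ordered by height, a column is a path in $G(\mathcal F)$, and its *ends* are its *bottom* and its *top*. A column is *thick* if it has at least two points.

The union of the columns over a section of $\bar{\mathcal F}$ is a section of $\mathcal F$. We call two columns *adjacent* if their projections are adjacent in $G(\bar{\mathcal F})$. Columns are *level* if their bottoms have the same height and their tops have the same height.

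**Lemma 4.6.** *Let $A,B$ be adjacent columns, $a\in A$, and $b\in B$. If $a$ is the only point of $A$ with height in the closed interval between the heights of $a$ and $b$, then $a\sim b$.*

*Proof.* Restrict the section $A\cup B$ to this interval of heights. What remains is $a$ and a vertical set of points that has $b$ as an end. A linear function is maximized on this set exactly at $a$ and $b$. Apply Proposition 2.1 (i). □

In particular, the point of a singleton column is adjacent to every point of an adjacent column.

Let $A=\{a_0,a_1,\dots\}$ and $B=\{b_0,b_1,\dots\}$ be adjacent columns, numbered from the bottom. Their *sweep* is a sequence of pairs, called *rungs*. The first rung is $(a_0,b_0)$. We then go through the heights of the remaining points in increasing order. At each such height, every remaining point of that height replaces the point of its own column in the current rung. This step is *single* or *double* according as it adds one point or two. The last rung consists of the two tops.

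A path in $G(\mathcal F)$ *matches* a rung if the following conditions hold:

- its points in $A\cup B$ are exactly those of this rung and the earlier rungs;
- it ends at a point of the rung;
- if the rung was produced by a single step, it ends at the point added by that step.

The path may contain points outside $A\cup B$.

**Lemma 4.7.**
(i) *Every rung is an edge. In particular, the two bottoms are adjacent, and so are the two tops.*
(ii) *A path matching a rung can be extended within $A\cup B$ to match any later rung. If $A$ is thick and has a higher top than $B$, then a path matching the last rung ends at the top of $A$.*
(iii) *Let $A,B$ be level. Suppose that a path matches the rung produced by some single step, or an earlier rung. Then it can be extended within $A\cup B$ to match the last rung and end at either prescribed top.*
(iv) *If $A,B$ are thick, there are $i,j$ with $a_i\sim b_j$, $a_{i+1}\sim b_{j+1}$, and $a_0\sim b_j$.*

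*Proof.* (i) Let $t$ be the last height processed, with $t=-\infty$ at the start. If both points of the rung have height at most $t$, then Lemma 4.6 applies to the lower one. Otherwise the higher one is a bottom, and Lemma 4.6 applies to it.

(ii) In a single step, append the new point, which is adjacent to both points of the old rung. In a double step, append first the new point in the column of the current end, and then the other new point. Under the assumption of the second sentence, the last step is single and adds the top of $A$.

(iii) Extend the path through the last single step, so that it ends at the point $z$ added there. Since the columns are level, a double step follows. The point $z$ is adjacent to both points added by this step. One of them is next to $z$ in its column. Lemma 4.6 applies to the other, because the bottom of its column is lower than $z$. We may thus append the two points in either order. Each later step switches the column in which the path ends, so both tops can be attained.

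(iv) Let $(a_{i+1},b_{j+1})$ be the first rung containing neither $a_0$ nor $b_0$. Then $i=0$ or $j=0$, and $(a_i,b_j)$ is an earlier rung. □

To *snake* through a sequence of successively adjacent columns means to traverse them alternately upward and downward, passing from top to top or from bottom to bottom.

#### 4.2.2 Hamiltonian Projection

Let $A_1,\dots,A_m$ be the columns in the order of a Hamilton cycle of $G(\bar{\mathcal F})$. If $m$ is even, snaking through them gives a Hamilton cycle of $G(\mathcal F)$. Let $m$ be odd.

Suppose that the sweep of two cyclically consecutive columns $A,B$ has a single step. Extend both paths $a_0b_0$ and $b_0a_0$ along the sweep. After that step they end at the same point, so they can be completed to end at the same top. One of them therefore joins the bottom of one column to the top of the other. We treat this path as one column and snake through the resulting even number of columns.

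If there is no such single step, all columns have the same size, and their $i$-th points form a cycle for each $i$. Then $G(\mathcal F)$ has a spanning subgraph that is the product of a cycle and a path, and is again Hamiltonian.

#### 4.2.3 Collinear Projection

Here $\mathcal F$ lies in a vertical plane. Let $A_1,\dots,A_m$ be its columns from left to right, where $m\ge2$. Any union of consecutive columns is a section. This gives the following rule:

> **(C)** the tops of two columns are adjacent if all points of the intermediate columns lie strictly below the segment joining them. The same holds for bottoms, with "above" in place of "below."

Put $\mathcal F_j=A_1\cup\dots\cup A_j$. A thick column $A_j$ is *open* if some path with vertex set $\mathcal F_j$ joins its two ends. It is *closed* if some cycle with vertex set $\mathcal F_j$ contains the whole path $A_j$. A column may be both open and closed. If $A_1$ is thick, it is open.

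**Lemma 4.8.** *Let $A_j,A_{j+1}$ be thick. If $A_j$ is open, then $A_{j+1}$ is closed. If $A_j$ is closed, then $A_{j+1}$ is open.*

*Proof.* For the first statement, join the two bottoms and the two tops. For the second, take the edges $a_ib_l$ and $a_{i+1}b_{l+1}$ given by Lemma 4.7 (iv). Add them to the cycle together with the path $A_{j+1}$, and delete $a_ia_{i+1}$ and $b_lb_{l+1}$. □

**Lemma 4.9.** *If some column is a singleton, then $G(\mathcal F)$ is Hamiltonian.*

*Proof.* Take a maximal run of singleton columns, together with the thick column on either side of it where there is one. Denote these columns by $A_i,\dots,A_j$.

Let $P^-$ list, from left to right, the points of these columns that lie on their lower convex envelope. It runs from the bottom of $A_i$ to the bottom of $A_j$, and it is a path by (C). Let $P^+$ list the top of $A_i$, the points of the intermediate columns that are not on $P^-$, and the top of $A_j$.

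We claim that the open segment joining two consecutive points of $P^+$ lies strictly above the envelope. This follows from convexity if one of the two points is above the envelope. Otherwise all of $\mathcal F$ is on $P^-$, the two points are its ends, and the claim holds because $\mathcal F$ is not collinear. Thus $P^+$ is also a path by (C). If all columns are singletons, $P^-\cup P^+$ is a Hamilton cycle, so we assume that this is not the case.

Suppose that $A_i$ is a singleton (so that $i=1$), or is open, or is closed. We construct a path $W$ that joins the ends of $A_j$ and has $\mathcal F_{j-1}$ as its set of interior vertices. If $A_j$ is a singleton, then $j=m$ and the same construction gives a Hamilton cycle.

- If $A_i$ is a singleton, let $W=P^-\cup P^+$.
- If $A_i$ is open, join $P^-$ and $P^+$ by the path covering $\mathcal F_i$.
- If $A_i$ is closed, write $A_{i+1}=\{s\}$. On $P^-$ or $P^+$, the point $s$ follows an end $x$ of $A_i$. Let $x'$ be the other end, and let $x''$ be the point next to $x'$ in $A_i$. Replace the edge $xs$ by $x''s$. Then join the two paths by the cycle covering $\mathcal F_i$, with its edge $x'x''$ deleted.

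If $A_j$ is thick, then $W$ and the path $A_j$ form a cycle, so $A_j$ is closed. Write $A_{j-1}=\{s'\}$. On this cycle $s'$ is joined to an end $y$ of $A_j$. Let $y'$ be the other end, and let $y''$ be the point next to $y'$ in $A_j$. Replacing $s'y$ by $s'y''$ and deleting $y'y''$ shows that $A_j$ is open as well.

Now proceed from left to right, using this construction and Lemma 4.8. Every thick column is open or closed, and every thick column to the right of a singleton is both. If $A_m$ is thick, it is closed, which gives a Hamilton cycle. Otherwise the last run gives one. □

From now on all columns are thick. By Lemma 4.8, the column $A_j$ is open for odd $j$ and closed for even $j$. Hence we may assume that $m$ is odd. The same statement then holds with left and right interchanged.

Consider a column $A=A_j$ with $j$ even, and a column $B$ next to it. By symmetry let $B=A_{j+1}$, and put $Z=A_{j-1}$. Since $Z$ is open and its bottom is adjacent to $a_0$, it suffices to find the following for one choice of $A,B$:
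$$\text{a path with vertex set } A_j\cup\dots\cup A_m \text{ from } a_0 \text{ to a point adjacent to the top of } Z. \tag{4.1}$$

We first find an index $i$ and a path $R$ from $b_0$ to $b_{i+1}$ whose interior vertices are exactly the points to the right of $B$. If $B$ is the last column, take $i=0$ and the edge $b_0b_1$. Otherwise let $C=A_{j+2}=\{c_0,c_1,\dots\}$. The number of columns to the right of $B$ is even, so they are covered by a cycle containing the path $C$. By Lemma 4.7 (iv), there are $i,l$ with
$$b_0\sim c_l,\qquad b_{i+1}\sim c_{l+1}. \tag{4.2}$$
Deleting $c_lc_{l+1}$ from the cycle and adding these two edges gives $R$.

Let $(a_g,b_i)$ be the last rung containing $b_i$ in the sweep of $A,B$. Start with
$$a_0,a_1,\dots,a_g,\ b_i,b_{i-1},\dots,b_0,$$
follow $R$ to $b_{i+1}$, and append $a_{g+1}$ if the step adding $b_{i+1}$ is double. The resulting path $P$ matches the rung produced by this step. It remains to extend $P$ along the sweep so that it ends at a suitable top.

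[Case 1: the columns are not all level] After reflecting the heights if necessary, the tops do not all have the same height. Suppose that some even-numbered column has a higher top than a column next to it, and choose these as $A$ and $B$. By Lemma 4.7 (ii), the extension of $P$ ends at the top of $A$, which gives (4.1).

Otherwise we can choose $A,B$ so that the top of $B$ is higher than that of $A$, while the top of $Z$ is at least as high as that of $A$. The extension of $P$ ends at the top of $B$. By (C), this point is adjacent to the top of $Z$, which again gives (4.1).

[Case 2: all columns are level] Since $\mathcal F$ is not a grid, we can choose $A,B$ with different sets of heights. In adjacent level columns, the second points from the bottom are adjacent, by Lemma 4.6 applied to the higher one. Hence we may take $i=l=0$ in (4.2).

If $|B|=2$, go from $a_0$ to $b_0$, follow $R$ to $b_1$, pass to $a_1$, and climb to the top of $A$. This path satisfies (4.1).

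If $|B|\ge3$, take a height that occurs in exactly one of $A,B$. After reflecting the heights if necessary, it is at least the height of $b_1$. The step at this height is single and does not precede the step adding $b_1$. By Lemma 4.7 (iii), the path $P$ can be extended to end at the top of $A$, which gives (4.1).

#### 4.2.4 Projection onto an Odd Grid

Let $\bar{\mathcal F}=L_1\times\dots\times L_r$. After merging one-point factors into other factors, we have $r\ge2$, and each $|L_i|$ is odd and at least three. Assume, for a contradiction, that $G(\mathcal F)$ is not Hamiltonian. Let $\tau(v)$ and $\beta(v)$ be the heights of the top and the bottom of $A_v$.

**Claim 1.** *Let $u$ be odd, let $v$ be adjacent to $u$, and let $A_u$ be thick. Then no path with vertex set $A_u\cup A_v$ joins the ends of $A_u$. Moreover, $\tau(v)\ge\tau(u)$ and $\beta(v)\le\beta(u)$.*

*Proof.* By Proposition 2.2 (ii), the graph $G(\bar{\mathcal F})-v$ has a Hamilton cycle, and its length is even. If the path existed, we could snake along this cycle, using the path in place of $A_u$, and obtain a Hamilton cycle of $G(\mathcal F)$.

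If $\tau(u)>\tau(v)$, Lemma 4.7 (ii) gives such a path, starting from the bottom of $A_u$. The inequality for $\beta$ follows by reflection. □

A *square* is a 4-cycle $u,v,u',v'$ of $G(\bar{\mathcal F})$, written so that $v,v'$ are even. It is a section of $\bar{\mathcal F}$ and a parallelogram, with $v+v'=u+u'$. Every edge lies in a square, since $r\geq 2$.

**Claim 2.** *If a square satisfies $\tau(v)+\tau(v')>\tau(u)+\tau(u')$, then the tops of $A_v,A_{v'}$ are adjacent. If it satisfies $\beta(v)+\beta(v')<\beta(u)+\beta(u')$, then their bottoms are adjacent.*

*Proof.* In the first case, some affine function equals $\tau$ at $v,v'$ and exceeds $\tau$ at $u,u'$. On the four columns, the height minus this function is maximized exactly at the two tops in question. The second case is symmetric. □

[Case 1: all columns are thick] Suppose that $\tau$ is not constant. By Claim 1, on every edge where $\tau$ changes, it is larger at the even end. Take a square containing such an edge. By Claims 1 and 2, the tops of $A_v,A_{v'}$ are adjacent.

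By Proposition 2.2 (i), there is a Hamilton path of $G(\bar{\mathcal F})$ from $v$ to $v'$. On some edge of this path $\tau$ changes. By Lemma 4.7 (ii), the two columns over this edge are covered by a path $W$ joining the bottom of the odd column to the top of the even column.

Snake along the Hamilton path, starting from the top of $A_v$. Up to the chosen pair, we enter even columns at the top and odd columns at the bottom. Hence we arrive at an end of $W$, and we can traverse $W$ as if it were one column. The number of columns is then even, so we finish at the top of $A_{v'}$. This closes a Hamilton cycle, a contradiction.

Thus $\tau$ is constant, and by symmetry so is $\beta$. Since $\mathcal F$ is not a grid, there are adjacent columns $A_u,A_v$, with $u$ odd, whose sets of heights differ. Their sweep has a single step. Lemma 4.7 (iii) gives a path covering both columns from the bottom to the top of $A_u$, contrary to Claim 1.

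[Case 2: some column is a singleton] Suppose that the tops of two even columns $A_v,A_{v'}$ are adjacent. Take a Hamilton path of $G(\bar{\mathcal F})$ from $v$ to $v'$. Snake along it from each of the two tops until a fixed singleton column is reached. The two snakes meet there and give a Hamilton cycle. The same argument applies to bottoms. Therefore
$$\text{no two even columns have adjacent tops or adjacent bottoms.}\tag{4.3}$$
By Claim 2, every square satisfies
$$\tau(v)+\tau(v')\le\tau(u)+\tau(u'),\qquad \beta(v)+\beta(v')\ge\beta(u)+\beta(u').\tag{4.4}$$

Put $\lambda=\tau-\beta$. By (4.4), we have $\lambda(v)+\lambda(v')\le\lambda(u)+\lambda(u')$. On the other hand, $\lambda$ is at least as large at the even end of each edge as at the odd end. This follows from Claim 1 if the odd column is thick, and is trivial otherwise. Hence $\lambda$ is constant on every square, and therefore on $\bar{\mathcal F}$. Since some column is a singleton, $\lambda=0$.

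So $\mathcal F=\{(v,\tau(v))\mid v\in\bar{\mathcal F}\}$, and (4.4) holds with equality. All mixed second differences of $\tau$ vanish, which means that
$$\tau(v_1,\dots,v_r)=\tau_1(v_1)+\dots+\tau_r(v_r)$$
for some functions $\tau_i:L_i\to\mathbb R$.

Suppose that some $\tau_i$ is not affine. Then it is not affine on some three consecutive points of $L_i$. Since $r\ge2$, we can fix the other components so that the outer two of the corresponding points of $\bar{\mathcal F}$ are even. The three points of $\mathcal F$ above them form a noncollinear section, so they are pairwise adjacent. This contradicts (4.3). Hence all $\tau_i$ are affine.

Suppose that two of them, say $\tau_1$ and $\tau_2$, are not constant. Number $L_1$ and $L_2$ so that both functions are strictly increasing. This does not affect parity, since $|L_1|$ and $|L_2|$ are odd. Consider the square with numbers $(0,1),(1,1),(1,2),(0,2)$ in these factors and $0$ in the others. The heights over its two even vertices lie strictly between the heights over $(0,1)$ and $(1,2)$. A restriction of the height thus leaves only the two even points, which contradicts (4.3).

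Hence $\tau$ is an affine function of a single factor. The graph of this function over that factor is collinear, so $\mathcal F$ is a grid, contrary to our assumption. This completes the proof of Theorem 4.1. □

## 5 Generation of a Hamilton Path

A Hamilton path exists without exceptions, and it can be generated without storing the vectors already visited. The following rule is a version of the reflected Gray code. Like the algorithm of [6] for 0/1-vectors, it keeps as long a block of components fixed as possible.

For $x\in\mathcal F$ and $\sigma\in\{\pm1\}^E$, we say that $y\in\mathcal F$ is *ahead with index $i$* if $i$ is the first coordinate in which $y$ differs from $x$, and $\sigma(i)y(i)>\sigma(i)x(i)$.

**Algorithm REFLECT**

**Step 0:** Let $x$ be the lexicographically smallest vector of $\mathcal F$, and set $\sigma:=(+1,\dots,+1)$.

**Step 1:** Output $x$. If no vector is ahead, stop.

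**Step 2:** Among the vectors ahead, keep those with the largest index $i$, and among these keep those with the smallest $|y(i)-x(i)|$. Of the remaining vectors, choose the $y$ for which $(\sigma(j)y(j))_{j>i}$ is lexicographically largest.

**Step 3:** Set $x:=y$, and set $\sigma(j):=-\sigma(j)$ for all $j>i$. Go to Step 1.

**Theorem 5.1.**
(i) *For every nonempty finite set $\mathcal F\subseteq\mathbb R^E$, the algorithm* REFLECT *outputs a Hamilton path of $G(\mathcal F)$.*
(ii) *Let $\mathcal F$ be a finite $N_k$-neighbor system, given with $k$ and a unit-time membership oracle. After Step 0, each iteration takes $\mathrm O(n^2k)$ time, and only $\mathrm O(n)$ integers are stored.*

*Proof.* (i) An *$i$-slice* is a nonempty set consisting of all vectors of $\mathcal F$ with given first $i$ components. We order an $i$-slice lexicographically by $(\sigma(j)z(j))_{j>i}$, using the current $\sigma$.

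We claim that if $x$ is the smallest vector of an $i$-slice $S$, then the algorithm lists each vector of $S$ once, using only indices greater than $i$, and reaches a state in which no vector of $S$ is ahead. We use downward induction on $i$. The case $i=n$ is trivial.

For $i<n$, order the $(i+1)$-slices in $S$ in the direction $\sigma(i+1)$. The vector $x$ is the smallest one in the first of them. By induction, the algorithm lists this slice without changing $\sigma(i+1)$. If there is a next slice, Step 2 selects its largest vector, and Step 3 makes this vector the smallest one, again without changing $\sigma(i+1)$. Repeating the argument proves the claim. The case $i=0$ shows that every vector is output exactly once.

In Step 2, the vectors $x$ and $y$ are the largest ones in their respective $i$-slices, and the union of these two slices is cut out of $\mathcal F$ by a box. Put $c(j)=0$ for $j<i$ and $c(j)=\sigma(j)\varepsilon^j$ for $j>i$, where $\varepsilon>0$ is small. Choose $c(i)$ so that $c\cdot x=c\cdot y$. Then $x$ and $y$ are the only maximizers of $c$ on the two slices, so $x\sim y$.

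(ii) By (i) and Theorem 3.1, the vector selected in Step 2 is a proper neighbor of $x$. By [9, Proposition 2.3], it equals $x+\alpha d$ for a direction $d$ and an integer $1\le\alpha\le k$. Steps 1 and 2 therefore give the same result when restricted to these $\mathrm O(n^2k)$ candidates. Each candidate differs from $x$ in at most two components, so two candidates can be compared in constant time. We scan the candidates and store only the best one found so far. □

Step 0 is a linear optimization problem. For a neighbor system it can be solved from any given vector of $\mathcal F$ by Hartvigsen's greedy algorithm [3] (see also [9, Section 5]).
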